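# Uniform estimation of a discontinuous regression function when the error law is unknown

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and results

Consider observations

$$Y_i=g(t_i)+\epsilon_i,\qquad t_i=i/n,\quad 1\le i\le n,\tag{1}$$

where $g\in D[0,1]$ is unknown and the errors are independent with a common unknown law $P$. No moments of $P$ are required. Since a constant can be moved from $g$ to $P$, we assume $g(0)=0$. The position of a jump cannot be recovered exactly, so the uniform error is measured by the Skorokhod distance

$$d_S(x,y)=\inf_\lambda\Big\{\|x-y\circ\lambda\|_\infty+\sup_t|t-\lambda(t)|\Big\},$$

where $\lambda$ runs over the increasing homeomorphisms of $[0,1]$.

Račkauskas and Tamulis [1] bounded $Ed_S$ for the kernel estimator of Kang *et al.* [2], for a Lipschitz function with one jump and errors with a moment of order $p>2$. Their bound is at best of order $n^{-1/4}$. For sub-Gaussian errors, Boysen *et al.* [3] proved Skorokhod consistency for càdlàg functions and obtained rates for step functions.

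The attainable accuracy, however, depends on the fine structure of $P$, and known ways of adapting to that structure restrict its form. In regression they use one-sided errors [4], a prescribed collection of models for the error density [5], or the score function [6]. For a single location parameter, adaptation is possible for symmetric log-concave laws [7] and, up to logarithms, for their finite mixtures with a common centre [8]. Compton and Valiant [8] showed that it already fails for symmetric unimodal laws.

We show that uniform estimation of a discontinuous function behaves differently. For the classes below with $h\le r$, one estimator matches the best estimator that knows $P$, up to constants in the risk and in the class parameters. This holds simultaneously for *all* laws on a given bounded interval, including discrete and singular ones, and monotone tails may be added. No logarithm is lost, and the estimator comes with a confidence radius of the same order.

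Let $\mathcal G(h,r)$ consist of the functions $g\in D[0,1]$ with $g(0)=0$ and $\|g\|_\infty\le n$ for which $[0,1]$ splits into intervals of length at least $h$, on each of which $g$ oscillates by at most $r$. The intervals have the form $[a,b)$, except that the last is closed. This is the usual modulus condition in $D[0,1]$ (see [9]). The minimax risk for *known* $P$ is

$$R_n(P;h,r)=\inf_{\tilde g}\sup_{g\in\mathcal G(h,r)}Ed_S(\tilde g,g).$$

For laws $Q,Q'$ on the line and a Borel set $J$, put $e(J)=(\sqrt{Q(J)}-\sqrt{Q'(J)})^2$. Let $H_N^2(Q,Q')$ be the supremum of $\sum_Je(J)$ over partitions of the line into at most $N$ intervals $(a,b]$, possibly unbounded. Let $H_\infty=H$ be the Hellinger distance, $H^2=\int(\sqrt{dQ}-\sqrt{dQ'})^2$.

Denote by $\mathcal M(r,u)$ the set of pairs of laws $(\mu,\nu)$ with $\mu[-r,0]=\nu[u,u+r]=1$, and define

$$\delta_N(P;r,\eta)=\sup\big\{u\ge0:\ H_N^2(P*\mu,P*\nu)\le\eta\ \text{ for some }(\mu,\nu)\in\mathcal M(r,u)\big\}.$$

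For $r=0$ and $N=\infty$ this is the Hellinger modulus of Donoho and Liu [10]. The laws $\mu,\nu$ describe how the oscillation of $g$ blurs the errors.

**Theorem 1.** *Let $10/n\le h\le1/3$, $1/n\le r\le1$ and $N=\lceil1/h\rceil$. There are statistics $\hat g$ and $\hat\rho$, depending only on the data, $h$ and $r$, such that $\|\hat g\|_\infty\le n$ and, for every law $P$ and every $g\in\mathcal G(h,r)$, with probability at least $1-n^{-3}$,*

$$d_S(\hat g,g)\le\hat\rho\le h+16r+\delta_N\Big(P;13r,\frac{C_0\log n}{nh}\Big).$$

*Here $C_0$ is an absolute constant.*

For $B\ge1$, let $\mathcal P(B)$ be the set of laws that give mass at least $1/2$ to some closed interval of length $B$ and have a monotone density, possibly zero, on each side of it. Inside the interval the law is arbitrary. Our main result is that $\hat\rho$ is optimal for each of these laws.

**Theorem 2.** *There are constants $K$ and $n_0$, depending only on $B$, with the following property. Let $n\ge n_0$, $Kn^{-1}\log n\le h\le1/3$ and $h\le r\le1$. For every $P\in\mathcal P(B)$ and $g\in\mathcal G(h,r)$, with probability at least $1-n^{-3}$,*

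$$d_S(\hat g,g)\le\hat\rho\le30r+\delta_\infty\Big(P;26r,\frac{K\log n}{32nh}\Big)\le11\,R_n(P;h/K,26r).\tag{2}$$

*Consequently,*

$$R_n(P;h,r)\le\sup_{g\in\mathcal G(h,r)}Ed_S(\hat g,g)\le12\,R_n(P;h/K,26r).$$

Thus $\delta_\infty$ determines the known-law minimax risk, up to constants in its value and arguments. The law may change with $n$.

A piecewise Lipschitz function has $r\asymp h$, so the model of [1] lies on the boundary of the condition $h\le r$. In the range of the next theorem, that boundary is sharp.

**Theorem 3.** *Let $h=n^{-a}$ and $r=n^{-b}$ with $1/3<a<b<1$, and let $K\ge1$. For all large $n$ and every estimator $\tilde g$, there is a law $P$ on $[0,3]$ such that*

$$R_n(P;h/K,Kr)\le2h,\qquad\text{but}\qquad\sup_{g\in\mathcal G(h,r)}Ed_S(\tilde g,g)\ge\frac{n^{(3a-1)/2}}{100}\,h.$$

We now return to piecewise Lipschitz functions. For $L\ge1$, let $\mathcal F_L$ consist of the functions with $g(0)=0$ that are $L$-Lipschitz between jumps. The jumps have size at most $L$ and lie at distance at least $1/L$ from each other and from $0$ and $1$. Write $P_v$ for $P$ shifted by $v$, and put $\psi(u)=\sup_{0\le v\le u}H^2(P,P_v)$.

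**Corollary 4.** *There is an estimator, depending only on the data and $L$, whose maximal risk over $\mathcal F_L$ has the following properties for each fixed $P$.*

*(i) It is $O((\log n/n)^{1/3})$ for every $P$, and $O(\log n/n)$ if $P$ has an atom.*

*(ii) Suppose that $P\in\mathcal P(B)$ for some $B$ and that, for some $A>1$ and all small $u>0$,*

$$\inf_{v\ge Au}H^2(P,P_v)\ge9\psi(u).\tag{3}$$

*Then this risk and the known-law minimax risk over $\mathcal F_L$ both have the exact order $\rho_n$, where $n\rho_n\psi(\rho_n)=\log n$.*

*If the errors have mean zero and variance $\sigma^2$, the condition $g(0)=0$ can be dropped at the cost of adding $\sigma n^{-1/2}$ to the upper bounds.*

Condition (3) holds whenever $H^2(P,P_u)$ is comparable near zero to a regularly varying function of positive index. For example, $\rho_n$ has order $(\log n/n)^{1/3}$ for normal or Cauchy errors, $n^{-1/3}$ for triangular errors and $(\log n/n)^{1/2}$ for uniform errors. On $\mathcal F_L$ we claim optimality only under the assumptions of (ii). The estimators use exhaustive search, and we make no claim of computational efficiency.

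The proof does not estimate $P$. Half of the sample is used to search for tests that detect a shift in the pooled residuals of *some* step function. A wrong step function only convolves $P$ with another law, which cannot make a shift easier to detect. Every test found is therefore valid for $P$ itself, and it is applied to short windows of the other half.

Several ingredients are borrowed. Minimax tests between convex sets of laws go back to Le Cam [11]. Hellinger distances witnessed by intervals appear in [8], and the information of a smoothed law in [12]. Grouping by likelihood ratios is from [13, 14]. Confidence sets defined by local tests on residuals are used in [15, 16], and the exchange of convolution factors in (7) is the cross-relation of [17].

## 2. Proof of Theorem 1

Below, $C$ denotes absolute constants that may change from line to line.

An *$N$-quantizer* is a map $\pi$ from the line to a set of $\ell=2\lceil\log_2n\rceil+1$ labels that is constant on the cells of a partition into at most $N$ intervals $(a,b]$. Let $d_\pi(Q,Q')$ be the supremum over $v\in\mathbb R$ of the Hellinger distance between the laws of $\pi(X+v)$ under $X\sim Q$ and $X\sim Q'$. An *$N$-probe* is a pseudometric

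$$d=\Big(\sum_jw_jd_{\pi_j}^2\Big)^{1/2},$$

where the sum is finite, the $\pi_j$ are $N$-quantizers, $w_j\ge0$ and $\sum w_j=1$. It is *rational* if its weights and break points are rational.

Clearly $d\le H_N$, and both are invariant under a common shift of their arguments. Since $(\sqrt x-\sqrt y)^2$ is jointly convex, Jensen's inequality gives, for every law $\alpha$,

$$d(Q*\alpha,Q'*\alpha)\le d(Q,Q'),\qquad H_N(Q*\alpha,Q'*\alpha)\le H_N(Q,Q').\tag{4}$$

The first lemma shows that a given probe needs about $N$ times fewer observations than $H_N$.

**Lemma 5.** *Let $\hat Q$ be the empirical law of $k\le n$ independent, not necessarily identically distributed, variables, and let $Q=E\hat Q$. For $N\le n$ and every $n$-probe $d$,*

$$E\exp\{kH_N^2(\hat Q,Q)/8\}\le n^{CN},\qquad E\exp\{kd^2(\hat Q,Q)/8\}\le n^{C}.$$

*Proof.* First fix a Borel partition into $M$ sets, with counts $T_j$ and means $\lambda_j$. Sets with $\lambda_j=0$ can be discarded. Put $S=\sum_j(\sqrt{T_j}-\sqrt{\lambda_j})^2$, and let $z_j$ be $\sqrt{T_j}-\sqrt{\lambda_j}$ rounded towards zero.

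For a possible value $\zeta$ of the vector $z$, set $x_j=1+\zeta_j/\sqrt{\lambda_j}\ge0$. With the convention $0^0=1$, independence gives

$$E\prod_jx_j^{T_j}\le\exp\sum_j\lambda_j(x_j-1).$$

On the event $z=\zeta$ we have $x_j^{T_j}\ge x_j^{\lambda_jx_j^2}\ge\exp\{\lambda_jx_j(x_j-1)\}$, because $x\log x\ge x-1$. Markov's inequality yields $\Pr(z=\zeta)\le e^{-|\zeta|^2}$. As $S\le2M+2|z|^2$,

$$Ee^{S/4}\le e^{M/2}\Big(\sum_{j\in\mathbb Z}e^{-j^2/2}\Big)^M\le e^{3M/2}.\tag{5}$$

Next choose fewer than $n^2$ quantiles of $Q$ so that each complementary open interval has $Q$-measure at most $n^{-2}$. Call these points and open intervals *sites*. There are at most $2n^2$ sites.

Let $\{J_j\}$ be the level sets of a labelled partition into at most $n$ intervals. Let $F$ be the union of the open sites that contain a break point, so that $Q(F)\le1/n$. Denote by $S'$ the statistic $S$ of the partition formed by $F$ and the sets $J_j\setminus F$. With $e$ computed for $\hat Q,Q$, we have $\hat Q(F)\le2e(F)+2Q(F)$, and hence

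$$k\sum_je(J_j)\le k\sum_je(J_j\setminus F)+k\hat Q(F)+kQ(F)\le2S'+3.$$

The modified partition depends only on the labels and on the sites of the break points. The supremum defining $H_N$ therefore involves at most $(2n^2)^N$ modified partitions, each with at most $N+1$ sets. When a fixed $n$-quantizer is translated, each break point passes monotonically through the sites. This produces at most $2n^3$ modified partitions, each with at most $\ell+1$ sets.

Summing (5) over these partitions proves the bounds for $H_N$ and $d_\pi$. Convexity of the exponential extends the second bound to probes. ∎

**Lemma 6.** *Let $Q$ be a law and $\kappa\ge1/n$. If $H_N(Q*\mu,Q*\nu)>21\kappa$ for all $(\mu,\nu)\in\mathcal M(s,u)$, then one rational $N$-probe $d$ satisfies $d(Q*\mu,Q*\nu)>6\kappa$ for all these pairs.*

*Proof.* Fix a pair. By right continuity of distribution functions, some partition into at most $N$ intervals with rational break points has cell probabilities $a_j,b_j$ such that $\sum(\sqrt{a_j}-\sqrt{b_j})^2>441\kappa^2$. For nonnull cells put $y_j=(a_j-b_j)/(a_j+b_j)$. Then

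$$\tfrac12y_j^2(a_j+b_j)\le(\sqrt{a_j}-\sqrt{b_j})^2\le y_j^2(a_j+b_j).$$

Group the cells by the sign of $y_j$ and by the range $(2^{-i-1},2^{-i}]$ containing $|y_j|$, for $0\le i<\lceil\log_2n\rceil$. The remaining cells form one more group and contribute at most $2/n^2$ to the sum.

The value of $y$ for a group is a weighted mean of its $y_j$, so it stays in the same range. The grouping thus defines an $N$-quantizer with

$$d_\pi^2(Q*\mu,Q*\nu)\ge(441\kappa^2-2/n^2)/8>49\kappa^2.$$

The function $F_\pi(\mu,\nu)=d_\pi^2(Q*\mu,Q*\nu)$ is convex. It is also weakly lower semicontinuous. Indeed, by one-sided continuity in $v$, its supremum may be restricted to shifts for which no break point is an atom of either law.

Since $\mathcal M(s,u)$ is weakly compact, finitely many quantizers $\pi_1,\dots,\pi_q$ satisfy $\max_jF_{\pi_j}>49\kappa^2$ everywhere on it. The convex set

$$\{x\in\mathbb R^q:\ \text{for some pair }(\mu,\nu),\ x_j>F_{\pi_j}(\mu,\nu)\text{ for all }j\}$$

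does not contain $(49\kappa^2,\dots,49\kappa^2)$. A separating hyperplane gives nonnegative weights with sum one such that $\sum w_jF_{\pi_j}\ge49\kappa^2$ on $\mathcal M(s,u)$. As $F_\pi\le2$, nearby rational weights give the assertion. ∎

Put $m=\lfloor nh/5\rfloor\ge nh/10$ and $\kappa^2=C_1m^{-1}\log n$, where $C_1\ge1$ is a sufficiently large absolute constant. Let $\Gamma$ be the set of step functions that vanish at $0$, have break points in $n^{-1}\mathbb Z$ and pieces of length at least $4m/n$, and take values in $n^{-1}\mathbb Z\cap[-n,n]$. They have at most $3N$ pieces, so $|\Gamma|\le n^{CN}$.

For $g\in\mathcal G(h,r)$, round the break points of its partition upwards to multiples of $1/n$. On each new piece take the value of $g$ at the left end of the original piece, rounded to the nearest multiple of $1/n$. No design point changes its piece. We obtain $\gamma^*\in\Gamma$ with

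$$\max_i|g(t_i)-\gamma^*(t_i)|\le2r,\qquad d_S(\gamma^*,g)\le3r.$$

Let $\mathcal U=\{r,2r,3r,\dots\}\cap(0,2n]$.

**Lemma 7.** *Let $u_0\in\mathcal U\cup\{0\}$, and let a nonrandom $n$-probe $d_u$ be given for each $u\in\mathcal U$ with $u>u_0$. From these probes and the observations with odd indices one can construct $\hat g\in\Gamma$ with the following property. If*

$$d_u(P*\mu,P*\nu)>4\kappa\quad\text{for all these }u\text{ and all }(\mu,\nu)\in\mathcal M(9r,u),\tag{6}$$

*then $\Pr\{d_S(\hat g,g)>u_0+12r+h\}\le n^{-4}$ for every $g\in\mathcal G(h,r)$.*

*Proof.* Let $d=\max_ud_u$, with $d=0$ if there are no probes. A *window* is an interval $W=[j/n,(j+2m)/n)$ with $0\le j\le n-2m$, and $W_0$ is the first window. Each window contains $m$ design points with odd index. Let $\hat Q_W$ and $\alpha_W$ be the empirical laws of the corresponding $Y_i$ and $g(t_i)$. Then $E\hat Q_W=P*\alpha_W$.

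Accept $\gamma\in\Gamma$ if, for every window $W$ on which $\gamma$ has a constant value $\gamma_W$, there are laws $\beta$ on $[\gamma_W-2r,\gamma_W+2r]$ and $\beta_0$ on $[-2r,2r]$ such that

$$d(\hat Q_W*\beta_0,\ \hat Q_{W_0}*\beta)\le2\kappa.\tag{7}$$

Let $\hat g$ be the first accepted function in a fixed ordering, or zero if there is none.

There are at most $n$ windows and $2n^2$ probes. By Lemma 5, with probability at least $1-n^{-4}$ we have $d(\hat Q_W,P*\alpha_W)\le\kappa$ for all $W$. Assume this event. By (4), $\gamma^*$ is accepted, with $\beta=\alpha_W$ and $\beta_0=\alpha_{W_0}$.

Let $\gamma$ be any accepted function, and let both $\gamma$ and $\gamma^*$ be constant on $W$. By (4) and (7),

$$d(P*\alpha_W*\beta_0,\ P*\alpha_{W_0}*\beta)\le4\kappa.$$

The laws $\alpha_W*\beta_0$ and $\alpha_{W_0}*\beta$ are supported within distance $4r$ of $\gamma^*_W$ and $\gamma_W$, respectively. Suppose that $x=|\gamma_W-\gamma^*_W|\ge u_0+9r$, and let $u$ be the largest multiple of $r$ not exceeding $x-8r$. Then $u\in\mathcal U$ and $u>u_0$. After a common shift and a possible interchange, the two laws form a pair in $\mathcal M(9r,u)$. This contradicts (6). Hence

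$$|\gamma_W-\gamma^*_W|<u_0+9r.\tag{8}$$

It remains to construct a time change. Cut $[0,1]$ at the break points of both functions. Call a resulting cell *long* if its length is at least $2m/n$, and *short* otherwise. A long cell contains a window, so (8) holds on it. All original pieces have length at least $4m/n$. Hence a short cell has one end point from each partition, and it has two long neighbours.

Let $\lambda$ be piecewise linear with the following nodes. For each short cell, it sends the end point belonging to $\gamma$ to the end point belonging to $\gamma^*$. It fixes $0$, $1$ and all break points that do not bound a short cell. Between consecutive nodes, $\gamma$ and $\gamma^*\circ\lambda$ equal the values of $\gamma$ and $\gamma^*$ on the same long cell. Also $|\lambda(t)-t|\le2m/n\le h$. Thus $d_S(\gamma,\gamma^*)\le u_0+9r+h$, and the triangle inequality finishes the proof. ∎

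We now find the probes from the observations with even indices. For $\gamma\in\Gamma$, let $\hat Q_\gamma$ and $\alpha_\gamma$ be the empirical laws of $Y_i-\gamma(t_i)$ and $g(t_i)-\gamma(t_i)$ over even $i$. Since $\lfloor n/2\rfloor\ge mN$ and $|\Gamma|\le n^{CN}$, Lemma 5 shows that, with probability at least $1-n^{-4}$,

$$H_N(\hat Q_\gamma,P*\alpha_\gamma)\le\kappa\quad\text{for all }\gamma\in\Gamma.\tag{9}$$

Call $u\in\mathcal U$ *certified* if there are $\gamma\in\Gamma$ and a rational $N$-probe $d_u$ such that

$$d_u(\hat Q_\gamma*\mu,\hat Q_\gamma*\nu)>6\kappa\quad\text{for all }(\mu,\nu)\in\mathcal M(9r,u).$$

Take the first such probe in a fixed enumeration. Let $\hat u$ be the largest element of $\mathcal U$ that is not certified, or zero if all are certified. Let $\hat g$ be the estimator of Lemma 7 with $u_0=\hat u$, and put

$$\hat\rho=\hat u+12r+h.$$

These statistics are measurable. All choices are made from countable sets, and each condition involves the minimum of a jointly lower semicontinuous function over a compact set.

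Assume (9). For a certified $u$, whichever $\gamma$ certifies it, (4) gives

$$d_u(P*\mu,P*\nu)\ge d_u(P*\alpha_\gamma*\mu,P*\alpha_\gamma*\nu)>6\kappa-2\kappa.$$

So (6) holds. Applying Lemma 7 conditionally on the even observations, we find that (9) and $d_S(\hat g,g)\le\hat\rho$ hold together with probability at least $1-2n^{-4}$.

Finally, let $u\in\mathcal U$ satisfy $u>4r+\delta_N(P;13r,(23\kappa)^2)$. The law $\alpha_{\gamma^*}$ is supported on $[-2r,2r]$. Therefore, for $(\mu,\nu)\in\mathcal M(9r,u)$, the pair $(\alpha_{\gamma^*}*\mu,\alpha_{\gamma^*}*\nu)$ is a shift of a pair in $\mathcal M(13r,u-4r)$. By the definition of $\delta_N$, (4) and (9),

$$H_N(\hat Q_{\gamma^*}*\mu,\hat Q_{\gamma^*}*\nu)>23\kappa-2\kappa.$$

By Lemma 6, $u$ is certified. Hence $\hat u\le4r+\delta_N(P;13r,(23\kappa)^2)$, and the theorem follows with $C_0=5290\,C_1$. ∎

## 3. Proof of Theorem 2

Let $P$ give mass at least $1/2$ to a closed interval of length $B$, and let $(\mu,\nu)\in\mathcal M(s,u)$ with $u>0$. At a point $x$, the distribution functions of $P*\mu$ and $P*\nu$ differ by at least $P(x-u,x]$. The Hellinger distance dominates total variation, so

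$$H_2(P*\mu,P*\nu)\ge\sup_xP(x-u,x]\ge\frac{u}{2(B+u)}.\tag{10}$$

In particular, for $2\le N\le\infty$ and $\eta\le1/16$,

$$\delta_N(P;s,\eta)\le4B\sqrt\eta\le B.\tag{11}$$

The next lemma is where $h\le r$ is needed. It shows that blurring removes the information that $N$ intervals cannot capture.

**Lemma 8.** *There is an absolute constant $C_2\ge1$ such that, for $P\in\mathcal P(B)$, $N\ge\max(3,1/s)$ and $\eta\le1/16$,*

$$\delta_N(P;s,\eta)\le s+\delta_\infty(P;2s,C_2B^2\eta).$$

*Proof.* We may assume that the interval in the definition of $\mathcal P(B)$ is $[0,B]$. Let $u\ge s$ and $(\mu,\nu)\in\mathcal M(s,u)$ be such that $Q=P*\mu$ and $Q'=P*\nu$ satisfy $H_N^2(Q,Q')\le\eta$. By (11), $u\le B$ and $u^2\le16B^2\eta$.

Let $U$ be the uniform law on $[-s,0]$. Since $(\mu*U,\nu*U)\in\mathcal M(2s,u-s)$, it suffices to prove that

$$H^2(Q*U,Q'*U)=\frac1s\int_0^s\sum_{j\in\mathbb Z}e\big((x+js,x+js+s]\big)\,dx\le CB^2\eta.\tag{12}$$

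Any $\lfloor(N-1)/2\rfloor\ge N/4$ disjoint intervals can be completed to a partition into at most $N$ intervals. Hence any $k$ disjoint intervals satisfy

$$\sum_Je(J)\le(4k/N+1)\eta.\tag{13}$$

For each $x$, at most $8BN$ cells in (12) meet $(-2B,4B]$. By (13), they contribute at most $CB\eta$.

Let $p,q,q'$ be the nonincreasing densities of the right tails of $P,Q,Q'$. The cells inside $T=(4B,\infty)$ contribute at most $\int_T\phi^2$, where $\phi=\sqrt{q'}-\sqrt q$. For $y\in T$,

$$p(y+s)\le q(y)\le q'(y)\le p(y-u-s)\le p(2B)\le1.$$

Thus $\phi\ge0$, and telescoping gives $\int_T\phi\le u+2s\le3u$.

Cut $T$ into at most $2N$ intervals, in the interior of each of which $\sqrt q$ and $\sqrt{q'}$ oscillate by at most $1/N$. Suprema and infima below refer to these interiors. The intervals with $\sup\phi\le4/N$ contribute at most $12u/N\le12u^2\le CB^2\eta$ to $\int_T\phi^2$. Any other interval $J$ is bounded and satisfies

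$$\inf_J\sqrt{q'}-\sup_J\sqrt q\ge\sup_J\phi-2/N\ge\tfrac12\sup_J\phi.$$

Hence $\int_J\phi^2\le4e(J)$, and by (13) these intervals contribute at most $C\eta$.

The same argument applies on $(-\infty,-2B]$, where $p(y-u-s)\le q'(y)\le q(y)\le p(y+s)\le1$. This proves (12). ∎

**Lemma 9.** *For every $P$, $h\le1$ and $r\le n$ we have $R_n(P;h,r)\ge r/2$. If in addition*

$$\frac1n\le h\le\frac1{128},\qquad\eta\le\min\Big\{1,\frac{\log(1/h)}{8nh}\Big\},\qquad r+\delta_\infty(P;r,\eta)\le n,$$

*then $R_n(P;h,r)\ge\delta_\infty(P;r,\eta)/8$.*

*Proof.* The functions $0$ and $r1_{[1/(3n),2/(3n))}$ are at distance $r$ and give the same law of the data. This proves the first bound.

For the second, take $u>0$ and $(\mu,\nu)\in\mathcal M(r,u)$ with $H^2(P*\mu,P*\nu)\le\eta$. Put $k=\lceil nh\rceil\le2nh$ and $M=\lfloor(n/k-1)/2\rfloor\ge1/(8h)$. Consider the blocks

$$I_j=[(2j-1)k/n,\ 2jk/n),\qquad1\le j\le M.$$

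Draw independent fair bits $\omega_j$. At the design points of $I_j$, draw the values of $g$ independently from $\mu$ if $\omega_j=0$ and from $\nu$ if $\omega_j=1$. Keep $g$ constant up to the next design point, and put $g=0$ outside the blocks. Then $g\in\mathcal G(h,r)$.

Such a function takes no values in $(0,u)$, and the set $\{g>0\}$ has $\sum\omega_j$ components. Time changes preserve this number. Hence two functions for which $\sum\omega_j$ has different parity are at distance at least $u$. Every estimator therefore gives a test of the parity that errs only if $d_S(\tilde g,g)\ge u/2$.

Let $Q_0,Q_1$ be the two possible laws of the data in a block. Their Hellinger affinity is at least $(1-\eta/2)^k\ge e^{-k\eta}\ge h^{1/4}$. Their total variation distance $V$ is thus at most $(1-\sqrt h)^{1/2}$.

The laws of the data in all blocks, given even and odd parity, differ by $2^{1-M}(Q_0-Q_1)^{\otimes M}$. Their total variation distance is therefore

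$$V^M\le\exp\{-1/(16\sqrt h)\}\le1/2.$$

So every test errs with probability at least $1/4$, and the risk is at least $u/8$. ∎

Take $K=32C_0C_2B^2$, and put

$$\eta=\frac{C_0\log n}{nh},\qquad\eta'=C_2B^2\eta=\frac{K\log n}{32nh}\le\frac1{32}.$$

Since $13r\ge h\ge1/N$, Theorem 1 and Lemma 8 with $s=13r$ give the first two inequalities in (2).

Write $R=R_n(P;h/K,26r)$ and $\delta=\delta_\infty(P;26r,\eta')$. By (11), $\delta\le B$, and by Lemma 9, $R\ge13r$ for large $n$. If $h\le n^{-1/4}$, the second part of Lemma 9 applies to $(h/K,26r,\eta')$ and gives $\delta\le8R$. If $h>n^{-1/4}$, then for $n\ge n_0(B)$ inequality (11) gives $\delta\le n^{-1/4}\le r\le R$. In both cases $30r+\delta\le11R$, which completes (2).

The loss never exceeds $2n$, so the exceptional event contributes at most $2n^{-2}\le R$ to the risk. ∎

## 4. Proof of Theorem 3

Put $\xi=(b-a)/4$, $\theta=n^\xi/(nh)$ and $s=\lceil n^{b-\xi}\rceil$. Note that $\theta\to0$. Let $\Phi$ have density $30x^2(1-x)^2\le2$ on $[0,1]$, and let $\Phi_2$ be its shift to $[2,3]$. Draw $Z_1,\dots,Z_s$ independently from $\Phi_2$. Let $P^Z$ be the mixture of $\Phi$, with weight $1-\theta$, and the empirical law of the $Z_j$, with weight $\theta$.

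*The law is known.* We apply Lemma 7 with $h'=h/K$, $r'=Kr$ and $u_0=0$. The corresponding $\kappa$ satisfies $\kappa^2=o(\theta)$. For $u>1/2$, a quantizer with one break point satisfies (6), by (10).

For $u\le1/2$ use the indicator of $F=\bigcup_j(Z_j-10r',Z_j]$, which is an $n$-quantizer for large $n$. Call $i$ a *partner* of $j$ if $Z_i-Z_j\in[u,u+19r']$, and let $b_u$ be the number of indices that have a partner. For large $n$ and $(\mu,\nu)\in\mathcal M(9r',u)$,

$$(P^Z*\mu)(F)\ge\theta,\qquad(P^Z*\nu)(F)\le\theta b_u/s.$$

Given $Z_1,\dots,Z_{j-1}$, the probability that $j$ has a partner $i<j$ is at most $38sr'$, which tends to zero. The same holds in the reverse order for partners $i>j$. Hence

$$\Pr(b_u>s/2)\le2\cdot2^s(38sr')^{s/4}.$$

There are at most $n$ relevant values of $u$. With probability tending to one, all of them have $b_u\le s/2$. Call such a $Z$ *good*. For good $Z$ the squared probe distance is at least $(1-2^{-1/2})^2\theta$, so (6) holds. Lemma 7 gives

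$$R_n(P^Z;h',r')\le12r'+h'+2n^{-3}\le2h.$$

*The law is unknown.* Put $v=(nh)^{-1/2}/10$, $g_0=0$ and $g_1=v1_{[1/3,1/3+h)}$. Both functions belong to $\mathcal G(h,r)$, and $d_S(g_0,g_1)=v$. Let $I$ be the set of indices with $g_1(t_i)\ne0$, so that $|I|\le2nh$.

We average over $Z$. Generate the errors from independent labels $J_i$, equal to $0$ with probability $1-\theta$ and otherwise uniform on $\{1,\dots,s\}$. Put $\epsilon_i=Z_{J_i}$ if $J_i\ge1$, and draw $\epsilon_i$ from $\Phi$ otherwise. The probability that an index in $I$ shares a nonzero label with any other index is at most

$$|I|\,n\theta^2/s\le2n^{-\xi}.$$

Given labels with no such coincidence, replacing the $Z_{J_i}$, $i\in I$, by fresh draws from $\Phi_2$ does not change the law of the errors. Thus, up to $2n^{-\xi}$ in total variation, the errors in $I$ are independent of each other and of the rest, with law $\bar P=(1-\theta)\Phi+\theta\Phi_2$.

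The square root of the density of $\bar P$ is absolutely continuous, and its squared derivative has integral $10$. So $H^2(\bar P,\bar P_v)\le10v^2$. For large $n$, the total variation distance between the averaged laws of the data under $g_0$ and $g_1$ is therefore at most

$$(20nhv^2)^{1/2}+4n^{-\xi}\le1/2.$$

Consequently $\Pr\{d_S(\tilde g,g_j)\ge v/2\}$, averaged over $j\in\{0,1\}$ and $Z$, is at least $1/4$. For some good $Z$ and some $j$ it is at least $1/5$. The corresponding risk is at least $v/10=n^{(3a-1)/2}h/100$. ∎

## 5. Proof of Corollary 4

Let $n\ge L+L^2$, and let $h=2^{-j}\in[10/n,1/(3L)]$. Cutting the continuity intervals into pieces of length between $h$ and $2h$ shows that $\mathcal F_L\subset\mathcal G(h,2Lh)$. Apply Theorem 1 with $r=2Lh$ for each such $h$, and select the estimator with the smallest $\hat\rho$. The exceptional events together contribute $o(1/n)$ to the risk. It is therefore enough to bound $\hat\rho$ for one $h$.

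For the first claim in (i), take $h\asymp(\log n/n)^{1/3}$ and use (11), which needs no tail condition. If $P$ has an atom of mass $p$, then (10) gives $\delta_N(P;13r,\eta)=0$ for $\eta<p^2$. We can then take $h\asymp\log n/n$.

In (ii), condition (3) gives $\psi(Au)\ge9\psi(u)$ for small $u$, so $\psi(0+)=0$. As $\sqrt\psi$ is nondecreasing and subadditive, $\psi$ is continuous. Together with (10), this shows that $\rho_n$ is well defined, $\rho_n=O((\log n/n)^{1/3})$ and $n\rho_n/\log n\to\infty$.

Choose $h\in[K\rho_n,2K\rho_n]$, with $K$ from Theorem 2. Then

$$\frac{K\log n}{32nh}<\psi(\rho_n)\le\psi(26r).$$

For $u\ge26Ar$ and $(\mu,\nu)\in\mathcal M(26r,u)$, convexity and (3) give

$$H(P*\mu,P*\nu)\ge H(P,P_u)-2\sqrt{\psi(26r)}\ge\sqrt{\psi(26r)}.$$

So the modulus in (2) is at most $26Ar$, and $\hat\rho=O(\rho_n)$.

For the lower bound, repeat the proof of Lemma 9 with $h=\rho_n/32$ and $\eta=\psi(\rho_n)$. The conditions on $h$ and $\eta$ hold for large $n$. This time let $g$ on $I_j$ be $\omega_j$ times the tent with slopes $\pm1$ and height $u=k/(2n)\in[h/2,h]$. These functions belong to $\mathcal F_L$, and the two laws of each observation are at squared Hellinger distance at most $\eta$.

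If $\|g-g'\circ\lambda\|_\infty<u/2$, then $g'\circ\lambda$ exceeds $u/2$ at each peak of $g$ and falls below $u/2$ between consecutive peaks. So $g'$ has at least as many tents as $g$, and by symmetry the numbers are equal. Different parities are thus at distance at least $u/2$, and the known-law risk is at least $u/16\ge\rho_n/1024$.

Finally, suppose that the errors have mean zero and $g(0)$ is arbitrary. Absorbing $g(0)$ into $P$ changes none of the bounds, so the selected estimator $\hat g$ estimates $g^0=g-g(0)$. If $d_S(\hat g,g^0)<\rho$, then

$$|\hat g(t)-g^0(t)|\le(1+L)\rho+L\cdot\#\{\text{jumps within distance }\rho\text{ of }t\}.$$

The average of the right side over the design points is $O(\rho+1/n)$. Hence $\hat c=n^{-1}\sum_i(Y_i-\hat g(t_i))$ satisfies

$$E|\hat c-g(0)|\le\sigma n^{-1/2}+O\big(Ed_S(\hat g,g^0)+1/n\big),$$

and $\hat g+\hat c$ has the stated risk. ∎

## References

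[1] A. Račkauskas, A. Tamulis, On uniform error of kernel estimate of discontinuous regression function, *Liet. Mat. Rink.*

[2] K.-H. Kang, J.-Y. Koo, C.-W. Park, Kernel estimation of discontinuous regression functions, *Stat. Probab. Letters*, **47**, 277–285 (2000).

[3] L. Boysen, A. Kempe, V. Liebscher, A. Munk, O. Wittich, Consistencies and rates of convergence of jump-penalized least squares estimators, *Ann. Statist.*, **37**, 157–183 (2009).

[4] M. Jirak, A. Meister, M. Reiß, Adaptive function estimation in nonparametric regression with one-sided errors, *Ann. Statist.*, **42**, 1970–2002 (2014).

[5] Y. Baraud, L. Birgé, M. Sart, A new method for estimation and model selection: ρ-estimation, *Invent. Math.*, **207**, 425–517 (2017).

[6] E.H. Young, R.D. Shah, R.J. Samworth, Outrigger local polynomial regression, arXiv:2603.11282 (2026).

[7] Q. Wang, C. Gao, Instance-optimal adaptive location estimation via multiscale mid-summaries, arXiv:2609.20749 (2026).

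[8] S. Compton, G. Valiant, Attainability of two-point testing rates for finite-sample location estimation, arXiv:2502.05730 (2025).

[9] P. Billingsley, *Convergence of Probability Measures*, Wiley, New York (1968).

[10] D.L. Donoho, R.C. Liu, Geometrizing rates of convergence, II, *Ann. Statist.*, **19**, 633–667 (1991).

[11] L. Le Cam, *Asymptotic Methods in Statistical Decision Theory*, Springer, New York (1986).

[12] S. Gupta, J.C.H. Lee, E. Price, P. Valiant, Finite-sample maximum likelihood estimation of location, *Adv. Neural Inf. Process. Syst.*, **35** (2022).

[13] A. Bhatt, B. Nazer, O. Ordentlich, Y. Polyanskiy, Information-distilling quantizers, *IEEE Trans. Inform. Theory*, **67**, 2472–2487 (2021).

[14] A. Pensia, V. Jog, P.-L. Loh, Communication-constrained hypothesis testing: optimality, robustness, and reverse data processing inequalities, *IEEE Trans. Inform. Theory*, **70**, 389–414 (2024).

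[15] P.L. Davies, A. Kovac, M. Meise, Nonparametric regression, confidence regions and regularization, *Ann. Statist.*, **37**, 2597–2625 (2009).

[16] K. Frick, A. Munk, H. Sieling, Multiscale change point inference, *J. R. Stat. Soc. B*, **76**, 495–580 (2014).

[17] G. Xu, H. Liu, L. Tong, T. Kailath, A least-squares approach to blind channel identification, *IEEE Trans. Signal Process.*, **43**, 2982–2993 (1995).

## Summary

A regression function that oscillates by at most $r$ on pieces of length at least $h$ is observed with i.i.d. errors of unknown law. For given $h$ and $r$ we construct a distribution-free confidence ball in the Skorokhod distance. Let $n^{-1}\log n\lesssim h\le r\le1/3$, and let the error law have bounded support or monotone tails. Then, for large $n$, the radius is with high probability at most 11 times the known-law minimax risk over a class enlarged by constant factors. For $h=n^{-a}$ and $r=n^{-b}$ with $1/3<a<b<1$, such adaptation is impossible.
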